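# A Quasi-Polynomial Approximation Scheme for Bivariate Unimodal Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function of several variables is unimodal, or quasiconcave, if its upper level sets are convex. This paper studies the problem of fitting such a function to $n$ weighted points in the $L_p$ metric, for any fixed integer $p\ge1$. For two independent variables we give a deterministic algorithm whose error is at most $1+\varepsilon$ times the optimum. Its time is quasi-polynomial, namely $\exp(O(\varepsilon^{-2}\log^{13}(n/\varepsilon)))$ times a polynomial in the input length. We also show that exact bivariate regression is NP-hard, and that with three variables it is NP-hard to come within some constant factor of the optimum. Both hardness results use only polynomially bounded integers. Thus, unless NP has quasi-polynomial algorithms, two is the largest dimension in which such a scheme exists. The main tool is a quasi-polynomial approximation scheme for red-blue covering by halfspaces in three dimensions.

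**Keywords and phrases:** multivariate unimodal regression, quasiconcave regression, shape constraints, approximation scheme, red-blue set cover, shallow partition, separator, NP-hardness

## 1 Introduction

Consider data $(x_i,y_i,w_i)$, $i=1,\ldots,n$, with locations $x_i\in\mathbb R^d$, real values $y_i$ and positive weights $w_i$. A function $f$ on $\mathbb R^d$ is *unimodal* if $\{x:f(x)\ge t\}$ is convex for every $t$. An $L_p$ *unimodal regression* of the data is a vector $z$ of values of such a function at the $x_i$ that minimizes

$$\sum_{i=1}^n w_i|y_i-z_i|^p. \qquad (1)$$

Equivalently, $z$ minimizes (1) subject to

$$z_i\ge\min_{j\in S}z_j\quad\text{whenever }x_i\in\operatorname{conv}\{x_j:j\in S\}. \qquad (2)$$

To recover $f$ from a vector satisfying (2), use $\operatorname{conv}\{x_j:z_j\ge t\}$ as its upper level set for each $t>\min_j z_j$. We call (1) the *error* of $z$ and write OPT for its minimum.

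When $d=1$, constraint (2) says that the values rise and then fall. Stout [16] solved this case in $\Theta(n)$ time for $L_2$ and $\Theta(n\log n)$ time for $L_1$, given sorted locations. His motivation came from dose-response problems, and he closed by raising the question of index structures other than a line. The case $d=2$ arises as soon as two doses are varied together. It is harder because knowing the mode no longer reduces the problem to isotonic regression: the shapes of all the level sets must be chosen as well.

Section 2 reviews earlier work. Section 3 gives an approximation scheme for a covering problem in $\mathbb R^3$ (Theorem 1). Section 4 reduces bivariate regression to that problem, obtaining a $(1+\varepsilon)$-approximation in quasi-polynomial time (Theorem 2). It also states the limits on improving this: exact regression is NP-hard for $d=2$, and sufficiently close approximation is NP-hard for $d\ge3$ (Theorem 3). Section 5 has closing remarks, and Appendix A has the hardness proofs.

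Throughout, $p\ge1$ is a fixed integer, $n\ge 2$ and $0<\varepsilon\le1$. Input numbers are rational and written in binary, so regression data can be scaled to be integers. Locations may repeat, and no general position is assumed.

## 2 Previous Work

Mukherjee, Patra, Johnson and Morita [13] studied multivariate least squares regression under quasiconvexity or quasiconcavity, with and without monotonicity. They proved risk bounds and compute the estimator by mixed-integer quadratic programming. We know of no published approximation scheme for this problem, nor of a determination of its complexity in the plane.

Other extensions of unimodality lead to different problems. Agarwal, Phillips and Sadri [3] gave near-linear algorithms on trees. Chen, Chun, Katoh and Tokuyama [7] considered grids, with level sets drawn from restricted families of regions.

If only two fitted values are allowed, the problem is to find a convex set of maximum weight among points with weights of both signs. In the plane this can be done in polynomial time by dynamic programming (see [1, 5]). Abam, Lavasani and Pankratov [1] showed that it is NP-hard in $\mathbb R^3$. Appendix A borrows the device, used there, of representing an edge of a graph by a point between its endpoints.

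Our algorithm follows the pattern introduced by Adamaszek and Wiese [2]: show that an optimal solution has a cheap balanced separator with a short description, try all descriptions, and recurse. The closest result is that of Mustafa, Raman and Ray [14], who used this pattern to cover points by halfspaces in $\mathbb R^3$ when each halfspace has its own price. Separators associated with halfspaces containing few points also appear in [10].

In our covering problem the charges are on points, and a point is paid for once no matter how many halfspaces contain it. This is a form of red-blue set cover, for which Chan and Hu [6] gave an approximation scheme in the case of unit squares. Since costs are shared, a separator that meets few halfspaces of the solution can still involve most of its cost. We therefore separate the paid points themselves. That separator depends on the unknown solution, and the main new step, in Section 3.2, converts it into a division of the input that has a short description.

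## 3 Red-Blue Halfspace Covering

An instance consists of blue points $B$ and red points $R$ in $\mathbb R^3$, with nonnegative weights $w$, and a finite family $\mathcal F$ of open halfspaces. For $\mathcal H\subseteq\mathcal F$, let $U(\mathcal H)$ be the union of its members. The goal is to minimize

$$\operatorname{cost}(\mathcal H)=w(B\setminus U(\mathcal H))+w(R\cap U(\mathcal H)).$$

In this section $n\ge2$ is an upper bound on $|B|+|R|+|\mathcal F|$.

Call a set of input points *simple* if it consists of the points in an intersection of at most six closed halfspaces. Halfspaces cut out $O(n^3)$ subsets, so the simple sets can be listed in polynomial time. A *tetrahedron* is the convex hull of four points, possibly flat. The input points in a tetrahedron form a simple set.

The algorithm is given in Figure 1. It selects a few halfspaces, deletes the points they cover, and divides the remaining blue points into two parts. Each part is then solved against all of the remaining red points.

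```
{cover(B,R,j): returns a subfamily of F, using recursion depth j}
{T: the bound given in Lemma 2}

best = empty family
if j > 0 then
    do for each subfamily H0 of F with at most T members,
           and each union Z of at most T simple sets
        R' = R \ U(H0)
        B1 = (B \ U(H0)) ∩ Z
        B2 = (B \ U(H0)) \ Z
        G  = H0 ∪ cover(B1,R',j-1) ∪ cover(B2,R',j-1)
        if cost(G) < cost(best) then best = G
    enddo
return best
```

Figure 1: Red-Blue Halfspace Covering

The only loss comes from red points that are paid for in both recursive calls. We will show that some choice makes their weight small while splitting the covered blue points evenly.

### 3.1 Neighbor Graphs

Fix a nonempty compact convex set $K\subset\mathbb R^3$. An open halfspace is *free* if it is disjoint from $K$. Two points outside $K$ are *neighbors* if some free halfspace contains both. By strict separation, this happens exactly when the segment joining them misses $K$.

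We use two published facts.

- **Pairs** (Clarkson and Shor [8]). Among $s$ points in general position in $\mathbb R^3$, only $O(s)$ two-element subsets can be cut off by a halfspace.
- **Separators** (Matoušek [12]). A string graph is an intersection graph of curves in the plane. If it has $e\ge2$ edges, then deleting some $O(\sqrt e\log e)$ vertices leaves no component with more than $2/3$ of the vertices.

**Lemma 1** *Let $V$ be a finite multiset of points outside $K$, with nonnegative weights $\nu$ totaling at most $N$, where $N\ge2$. Suppose that every free halfspace contains weight at most 1. Then*

*(a) the sum of $\nu(a)\nu(b)$ over all pairs of neighbors is $O(N)$;*

*(b) for each constant $\eta>0$ there is a set $S\subseteq V$ of weight $O(\sqrt N\log(N|V|))$ such that every component of the neighbor graph on $V\setminus S$ has weight at most $\eta N$.*

*Proof:* Let $k=|V|$, and replace each point $a$ by $\lfloor k\nu(a)\rfloor+1$ copies. There are at most $2kN$ copies, and a free halfspace contains at most $2k$ of them. Copies of the same point are neighbors.

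For each pair of neighboring copies choose a free halfspace containing both, shrunk slightly so that no copy is on its boundary. For the purpose of counting these pairs, perturb the copies into general position without changing the contents of the chosen halfspaces. Sample each copy independently with probability $1/(2k)$. With probability at least $1/(16k^2)$, a given pair is sampled and nothing else in its halfspace is. The pair is then cut off from the sample by a halfspace. The expected size of the sample is at most $N$, so there are $O(k^2N)$ neighboring pairs of copies. This proves (a).

For a point $a\notin K$, let

$$C_a=\{u\in S^2:\ u\cdot a>\max_{x\in K}u\cdot x\}.$$

This is the intersection of the sphere with a nonempty open convex cone, so it is open and connected. Points $a$ and $b$ are neighbors exactly when $C_a$ meets $C_b$. Choose a point in each nonempty pairwise intersection, and draw in each $C_a$ a polygonal curve through its chosen points. These curves represent the neighbor graph on the copies, so it and its induced subgraphs are string graphs.

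Apply the separator theorem repeatedly to any component with more than $\eta kN/2$ copies. The number of applications is bounded in terms of $\eta$, so $O(k\sqrt N\log(kN))$ copies are deleted. Let $S$ consist of the points that lost at least half of their copies. It has the required weight. The surviving copies of the points in a component of $V\setminus S$ form a connected set, and include at least half of the copies of each point. Hence that component has weight at most $\eta N$. □

### 3.2 Splitting a Cover

The third fact we need is the three-dimensional case of Matoušek's partition theorem for shallow hyperplanes [11], in the following form.

- **Shallow partitions.** Let $X$ consist of $s$ points in $\mathbb R^3$, and let $2\le r\le s$. Then $X$ can be partitioned into $O(r)$ classes of size $O(s/r)$, each enclosed in a tetrahedron, so that every open halfspace containing at most $s/r$ points of $X$ meets $O(\log r)$ of the tetrahedra.

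The theorem is usually stated with classes of size $\Theta(s/r)$, counting the simplices crossed by the boundary plane. Such a halfspace contains only $O(1)$ whole classes, so the same bound holds for the simplices it meets. Unbounded simplices can be clipped to a box and cut into $O(1)$ tetrahedra. Degenerate point sets are handled by perturbing them and taking a convergent subsequence of the resulting tetrahedra.

**Lemma 2** *There is an absolute constant $C$ with the following property. For an integer $r\ge2$, put*

$$L=\log_2(nr),\qquad T=CrL,\qquad \delta=CL^4/\sqrt r.$$

*Suppose that $\mathcal H\subseteq\mathcal F$ covers $m\ge1$ blue points, and red points of total weight $W$. Then there are a subfamily $\mathcal H_0\subseteq\mathcal H$ with at most $T$ members and a union $Z$ of at most $T$ simple sets such that the following hold. Here $R',B_1,B_2$ are as in Figure 1, and $\mathcal H_i$ consists of the members of $\mathcal H$ that meet $B_i$.*

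*(a) For $i=1,2$, the family $\mathcal H_i$ covers at most $(2/3+\delta)m$ points of $B_i$.*

*(b) $w(R\cap U(\mathcal H_0))+w(R'\cap U(\mathcal H_1))+w(R'\cap U(\mathcal H_2))\le(1+\delta)W$.*

*Proof:* Let $Q$ be a closed box containing the input points, and let $K=Q\setminus U(\mathcal H)$. This set is compact and convex. If it is empty, Helly's theorem gives at most four members of $\mathcal H$ that cover $Q$, and taking them as $\mathcal H_0$ proves the lemma. So assume that $K$ is nonempty. Every member of $\mathcal H$ is free, and the covered input points are those outside $K$.

If $h$ is any free halfspace, the convex sets $(h\cap Q)\setminus g$, for $g\in\mathcal H$, have empty intersection. By Helly's theorem, at most four members of $\mathcal H$ cover $h\cap Q$. To *buy* $h$ is to put these members into $\mathcal H_0$.

*Step 1: make all free halfspaces light.* Give each covered blue point mass $\mu=1/m$. Give each covered red point $a$ mass $\mu(a)=w(a)/W$, or 0 if $W=0$. The total mass is at most 2. While some free halfspace contains remaining mass greater than $1/r$, buy it and discard the points in it. This happens at most $2r$ times. Let $V_0$ be the set of points of $(B\cup R)\setminus K$ that remain. Then

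$$\mu(V_0\cap h)\le1/r\quad\text{for every free }h. \qquad (3)$$

*Step 2: enclose the blue points in light tetrahedra.* The vertices of a tetrahedron $\Delta$ that lie outside $K$ are its *guards*. Guards of different tetrahedra are counted separately even if they coincide. Let $A(\Delta)$ be the set of points of $V_0$ that are neighbors of a guard of $\Delta$. A free halfspace that meets $\Delta$ contains a vertex of $\Delta$, and this vertex is a guard. Therefore

$$V_0\cap h\subseteq A(\Delta)\quad\text{for every free }h\text{ meeting }\Delta. \qquad (4)$$

Start with $X$ equal to the set of blue points of $V_0$, and perform rounds until $X$ is empty. The set $V_0$ stays fixed.

If some free halfspace contains more than $|X|/r$ points of $X$, the round consists of buying it and removing those points from $X$. There are $O(rL)$ rounds of this kind.

Otherwise $|X|\ge r$, since each point of $X$ is in some free halfspace. Take a shallow partition of $X$. It has $O(r)$ tetrahedra, and every free halfspace meets $O(L)$ of them.

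We next arrange that the guards of each tetrahedron are pairwise neighbors. If guards $a$ and $b$ are not, the segment $ab$ contains a point $c$ of $K$. The tetrahedron is then the union of the two obtained by replacing $a$ with $c$ and by replacing $b$ with $c$. Each of these has one guard fewer. Repeating this cuts each original tetrahedron into at most eight. Distribute its class among the pieces, and drop pieces without guards, which lie in $K$. The bounds above change only by constant factors.

Apply Lemma 1(a) to $V_0$ together with the guards of this round. Use weight $r\mu/2$ on $V_0$ and weight $1/(c_1L)$ on each guard, where $c_1$ is a large constant. By (3), every free halfspace has weight at most 1. The total weight is $O(r)$. Counting only pairs made of a guard and a point of $V_0$ gives

$$\sum_\Delta\mu(A(\Delta))=O(L).$$

Call $\Delta$ *light* if $\mu(A(\Delta))\le c_2L/r$. Only $O(r/c_2)$ tetrahedra are not light, and each class has $O(|X|/r)$ points. So for a large constant $c_2$, the classes of the light tetrahedra contain at least half of $X$. Keep the light tetrahedra and remove their classes from $X$.

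There are $O(L)$ rounds of this second kind. At the end, therefore:

- there are $O(rL)$ kept tetrahedra, all light, and the guards of each are pairwise neighbors;
- every free halfspace contains $O(L^2)$ of their guards;
- every blue point covered by $\mathcal H$ but not by $\mathcal H_0$ lies in a kept tetrahedron.

*Step 3: separate.* Let $V$ consist of $V_0$ and the guards of all kept tetrahedra. Use weight $r\mu/2$ on $V_0$ and weight $1/(c_3L^2)$ on each guard, where $c_3$ is a large constant. Again every free halfspace has weight at most 1, and the total is $O(r)$. Lemma 1(b) gives a set $S$ of weight $O(L\sqrt r)$ whose removal leaves components of weight at most $r/6$.

Each component contains at most $m/3$ blue points. We can therefore group the components into two sides, $V_1$ and $V_2$, each with at most $2m/3$ blue points.

Call a kept tetrahedron *cut* if it has a guard in $S$. There are $O(L^3\sqrt r)$ of these. Let $S'$ be the union of $S\cap V_0$ and the sets $A(\Delta)$ of the cut tetrahedra. For a large enough $C$,

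$$\mu(S')=O(L/\sqrt r)+O(L^3\sqrt r)\cdot O(L/r)\le\delta.$$

The guards of an uncut tetrahedron $\Delta$ are pairwise neighbors, so they lie on a single side $V_i$, and $A(\Delta)\subseteq V_i\cup S'$. Let $Z$ be the set of input points lying in the uncut tetrahedra of side 1. Both $|\mathcal H_0|$ and the number of these tetrahedra are $O(rL)$.

A member of $\mathcal H_1$ contains a point of $B_1$, so it meets a tetrahedron of side 1. A member of $\mathcal H_2$ contains a point of $B_2$, and that point lies in a kept tetrahedron which is either cut or on side 2. By (4),

$$V_0\cap U(\mathcal H_i)\subseteq V_i\cup S'\qquad(i=1,2).$$

Every covered input point outside $U(\mathcal H_0)$ belongs to $V_0$. Since $S'$ has at most $\delta m$ blue points, (a) follows. A red point is counted at most twice in (b), and twice only if it is in $S'$. The red points of $S'$ weigh at most $\delta W$, which proves (b). □

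The tetrahedra and the separator are used only in the analysis. The algorithm finds the right $Z$ by trying every union of at most $T$ simple sets.

**Theorem 1** *Given weighted red and blue points and a family of open halfspaces in $\mathbb R^3$, $n$ objects in all, the algorithm in Figure 1 finds a subfamily whose cost is at most $1+\varepsilon$ times the minimum. Its time is $\exp(O(\varepsilon^{-2}\log^{13}(n/\varepsilon)))$ times a polynomial in the input length.*

*Proof:* Let $J=\lfloor\log_{4/3}n\rfloor+1$ and $r=\lceil c\,\varepsilon^{-2}\log^{10}(n/\varepsilon)\rceil$. For a large constant $c$, the number $\delta$ of Lemma 2 is at most $\varepsilon/(12J)$. In particular $2/3+\delta\le3/4$. The same $n$, $r$ and $T$ are used in all recursive calls.

We claim that if $\mathcal H$ covers fewer than $(4/3)^j$ points of $B$, then cover$(B,R,j)$ returns a family of cost at most

$$w(B\setminus U(\mathcal H))+(1+\delta)^j\,w(R\cap U(\mathcal H)).$$

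If $\mathcal H$ covers no blue point, the empty family meets this bound. This includes the case $j=0$.

Otherwise, consider the iteration that uses the $\mathcal H_0$ and $Z$ of Lemma 2. The family it forms costs at most $w(R\cap U(\mathcal H_0))$ plus the costs of the two recursive solutions in their own instances. By Lemma 2(a), the claim for $j-1$ applies to $\mathcal H_1$ and $\mathcal H_2$. The points of $B_i$ missed by $\mathcal H_i$ are exactly those missed by $\mathcal H$. Adding the two bounds and using Lemma 2(b) proves the claim.

Now take $\mathcal H$ optimal and $j=J$, and note that $(1+\delta)^J\le1+\varepsilon$. Each call makes $n^{O(T)}$ recursive calls, so there are $n^{O(TJ)}$ in all. This gives the stated time. □

## 4 Unimodal Regression

We first treat the case in which the fitted values must come from a given list $t_1<\cdots<t_m$. A fit is then a vector of indices $k_i$ satisfying (2). Let $\phi_i(k)\ge0$ be the loss for fitting $t_k$ at $x_i$. We require only that $\phi_i$ be *valley-shaped*, meaning nonincreasing up to some index $b_i$ and nondecreasing from there on.

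The idea is to space the levels geometrically, so that nested convex polygons act like the horizontal sections of one convex body. The fact that a rapid enough rescaling makes quasiconcave data concave is familiar from utility theory (see [15]). We need a version in which one rescaling serves all fits at once.

Translate the locations to be integer points of $[0,D]^2$, with $D\ge1$. Put $M=4D^2$, and create the points

$$q_{ik}=(x_i,\,M^{-k})\in\mathbb R^3,\qquad 1\le i\le n,\quad 1\le k\le m.$$

For $k\ge2$, the point $q_{ik}$ has weight $|\phi_i(k)-\phi_i(k-1)|$. It is red if $k\le b_i$ and blue otherwise. Each $q_{i1}$ is red, with weight more than twice the total weight of the points having $k\ge2$. The family $\mathcal F$ contains one open halfspace for each subset of these points that a halfspace can cut out. This instance can be built in polynomial time.

Say that a subfamily *represents* the vector $(k_i)$ if it covers exactly the points $q_{ik}$ with $k>k_i$. Its cost then telescopes to

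$$\sum_i\phi_i(k_i)-\sum_i\phi_i(b_i). \qquad (5)$$

**Lemma 3** *Every subfamily of $\mathcal F$ that covers no $q_{i1}$ represents a unimodal vector. Conversely, every unimodal vector of indices is represented by some subfamily.*

*Proof:* The complement $K$ of a union of halfspaces is convex. If it contains $q_{i1}$, then it contains $q_{ik}$ exactly for $k$ up to some index $k_i$. Suppose that $x_i\in\operatorname{conv}\{x_j:j\in S\}$, and let $k=\min_{j\in S}k_j$. Then $q_{ik}\in\operatorname{conv}\{q_{jk}:j\in S\}\subseteq K$, so $k_i\ge k$. This is (2).

For the converse, let $(k_i)$ be unimodal and let $K=\operatorname{conv}\{q_{jl}:l\le k_j\}$. It suffices to show that $q_{ik}\notin K$ when $k>k_i$, since a halfspace then covers $q_{ik}$ and misses $K$.

Suppose that $q_{ik}$ is a convex combination of the points defining $K$, and let $\alpha$ be the total coefficient of those with $l<k$. The third coordinate gives $M^{-k}\ge\alpha M^{1-k}$, so $\alpha\le1/M$. The other points in the combination lie over the polygon $P=\operatorname{conv}\{x_j:k_j\ge k\}$. Hence $P$ is nonempty and

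$$\operatorname{dist}(x_i,P)\le\sqrt2\,D/M<1/(\sqrt2\,D).$$

By (2), $x_i\notin P$. The point of $P$ nearest to $x_i$ is either a vertex, at distance at least 1, or lies inside an edge with integer endpoints and length at most $\sqrt2D$. In the latter case the distance is a positive integer divided by the length of the edge. Both cases contradict the displayed bound. □

The empty family costs less than half the weight of any $q_{i1}$, so the solution given by Theorem 1 covers none of these points. It therefore represents a unimodal vector. The constant subtracted in (5) is nonnegative, so the approximation ratio carries over to the total loss.

> **Observation 1:** For bivariate data, $m$ allowed values, and arbitrary nonnegative rational valley-shaped losses, a unimodal fit with total loss at most $1+\varepsilon$ times the minimum can be found in time $\exp(O(\varepsilon^{-2}\log^{13}(nm/\varepsilon)))$ times a polynomial in the input length.

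It remains to choose the allowed values for $L_p$ regression. The key point is that applying a nondecreasing function to all fitted values preserves (2).

**Theorem 2** *Fix an integer $p\ge1$. Given weighted data $\{(x_i,y_i,w_i):i=1,\ldots,n\}$ with locations in the plane, a unimodal fit with $L_p$ error at most $(1+\varepsilon)\mathrm{OPT}$ can be found deterministically in time $\exp(O(\varepsilon^{-2}\log^{13}(n/\varepsilon)))$ times a polynomial in the input length.*

*Proof:* First test whether $y$ is unimodal, by checking for each $i$ that $x_i\notin\operatorname{conv}\{x_j:y_j>y_i\}$. If it is, return it. If not, every unimodal fit moves some value by at least $1/2$, since otherwise rounding the fit to integers would give $y$. Thus $\mathrm{OPT}\ge2^{-p}$, and OPT is at most the error of a constant fit. We can therefore try polynomially many powers of two, $\Lambda$, one of which satisfies $\mathrm{OPT}\le\Lambda<2\,\mathrm{OPT}$.

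For this $\Lambda$, let $u_i$ be the power of two with $\Lambda\le w_iu_i^p<2^p\Lambda$, and let $s=\lceil n/\varepsilon\rceil$. Allow all of the values

$$y_i+ju_i/s,\qquad 1\le i\le n,\quad -s\le j\le s.$$

There are $O(n^2/\varepsilon)$ of them. An optimal fit $z$ has $|z_i-y_i|\le u_i$. Rounding down to an allowed value therefore moves $z_i$ by at most $u_i/s$, and it preserves unimodality. The weighted $p$-norm of the change is at most

$$(n2^p\Lambda)^{1/p}/s\le4\varepsilon\,\mathrm{OPT}^{1/p}.$$

By Minkowski's inequality, the rounded fit has error at most $(1+4\varepsilon)^p\,\mathrm{OPT}$. Apply Observation 1 with $\phi_i(k)=w_i|y_i-t_k|^p$, and return the best fit found over all $\Lambda$. Dividing $\varepsilon$ by a constant depending on $p$ completes the proof. □

The next theorem, proved in Appendix A, shows that neither the approximation nor the restriction to two variables can be dropped, unless every problem in NP has a quasi-polynomial algorithm.

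**Theorem 3** *Fix an integer $p\ge1$. The following hold even when all coordinates, values and weights are integers bounded by a polynomial in $n$.*

*(a) For $d=2$, computing OPT is NP-hard.*

*(b) There is an $\varepsilon_0>0$ such that, for every $d\ge3$, approximating OPT within a factor $1+\varepsilon_0$ is NP-hard.*

## 5 Final Comments

For the $L_1$ and $L_2$ metrics, unimodal regression now falls into three cases. With one variable it can be solved exactly in linear or near-linear time [16]. With two it is NP-hard, but can be approximated to any fixed accuracy in quasi-polynomial time. With three or more there is a fixed accuracy that is NP-hard to attain. Because the weights in Theorem 3 are polynomially bounded, its conclusions also hold for unweighted data when repeated observations at a location are allowed.

Theorem 1 has uses outside regression. When $\mathcal F$ realizes every subset cut out by a halfspace, it finds a convex set in $\mathbb R^3$ that misclassifies nearly the least possible weight of labeled points. Lifting the plane to a paraboloid turns disks into halfspaces. With large blue weights, it therefore also gives a quasi-polynomial approximation scheme for red-blue set cover by disks of arbitrary radii.

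The algorithm is far too slow for practical use, and we have not tried to minimize the power of the logarithm. Whether bivariate unimodal regression has a polynomial-time approximation scheme remains open.

## A Hardness

Both parts of Theorem 3 are reductions from vertex cover. Write $\operatorname{vc}(G)$ for the size of a smallest vertex cover of $G$. Inserting two new vertices into an edge raises this number by exactly 1.

### A.1 Graphs as Data

Consider a simple graph without isolated vertices. Its vertices $a$ have distinct locations $x_a$, integer values $y_a$ and positive integer weights $w_a$. Each edge $e=ab$ has an integer value $y_e<\min(y_a,y_b)$, and its location $x_e$ is the midpoint of $x_a$ and $x_b$. Assume that:

(i) each $x_a$ is outside the convex hull of the vertices with value greater than $y_a$;

(ii) for each edge $e=ab$, some affine function vanishes at $x_a$ and $x_b$ and is positive at all other vertices with value greater than $y_e$.

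A *lowering* assigns integers $u_a\le y_a$ to the vertices so that $\min(u_a,u_b)\le y_e$ for every edge $e=ab$. Its cost is $\sum_aw_a(y_a-u_a)^p$. Let $\Gamma$ be the least cost of a lowering, and let $\Gamma_0\ge\Gamma$ be the cost of lowering every vertex to the least edge value.

Form a regression problem from all the vertex and edge points, giving each edge point weight $\Gamma_0(2p\Gamma_0)^p$.

**Lemma 4** *For this problem, $\Gamma-1/2\le\mathrm{OPT}\le\Gamma$.*

*Proof:* Given a lowering, put $u_e=y_e$ on the edges. At each data point, let $z$ be the largest $t$ such that the point lies in the convex hull of the data points with $u\ge t$. Then $z$ is unimodal and $z\ge u$. We show that $z\le y$, which gives $\mathrm{OPT}\le\Gamma$.

An edge point with value greater than $t$ is the midpoint of two vertices with value greater than $t$. Hence (i) gives $z_a\le y_a$. For an edge $e=ab$, the function in (ii) is positive at all data points with $u>y_e$, except for at most one of $x_a$ and $x_b$, where it is zero. It vanishes at $x_e$, which differs from both. So $x_e$ is outside the hull of those points, and $z_e\le y_e$.

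Now let $z$ be an optimal fit and let $\eta=1/(2p\Gamma_0)$. The edge weights force $|z_e-y_e|\le\eta$. By (2), each edge $e$ has an endpoint $a$ with $z_a\le y_e+\eta$. Thus $u_a=\min(y_a,\lceil z_a-\eta\rceil)$ is a lowering. Whenever $u_a<y_a$,

$$y_a-z_a\ge y_a-u_a-\eta\ge(1-\eta)(y_a-u_a).$$

Therefore $\mathrm{OPT}\ge(1-\eta)^p\,\Gamma\ge\Gamma-1/2$. □

### A.2 Two Variables

Vertex cover is NP-hard for planar graphs $G$ of maximum degree 3 [9]. Such a graph can be drawn in polynomial time on a grid of polynomial size, with its edges as internally disjoint grid paths [17]. Rotate the grid so that its points are the integer pairs $(j,k)$ with $j+k$ even. Its edges then go *out* from $(j,k)$ to $(j\pm1,k+1)$.

If an edge of $G$ is drawn as a path of even length, subdivide one of its grid edges once. The resulting graph $G'$ replaces each edge of $G$ by a path of odd length, so $\operatorname{vc}(G')$ determines $\operatorname{vc}(G)$. Give every vertex of $G'$ weight 1.

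Next, for each grid vertex $a$ of $G'$ that has an outgoing edge, choose one such edge $ab$ of $G'$. Replace it by a path $a,c,d,b$, where $c$ has weight $2^p$ and $d$ has weight 1. Let $g$ be the number of these gadgets.

Each grid edge now carries at most three interior vertices. For the grid edge from $(j,k)$ to $(j\pm1,k+1)$, place them in order on the arc

$$(\xi,h)=(j\pm\lambda,\ k+2\lambda-\lambda^2),\qquad 0\le\lambda\le1,$$

using parameters from $\{1/4,1/2,3/4\}$. A vertex at $(\xi,h)$ has value $-\lceil h\rceil$, and every edge along this arc has value $-k-2$. The actual location of a vertex at $(\xi,h)$ is $(\xi,\ h+\psi(\xi))$, where $\psi$ is the piecewise linear function agreeing with $-10\xi^2$ at the integers. The slope of $\psi$ drops by 20 at each integer.

To check (i), note that the vertices with value greater than $-k$ lie in the region $h\le k-1$. This region is convex in the actual coordinates, and it contains no vertex of value $-k$.

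To check (ii), take consecutive vertices on the arc above. We must show that all other vertices with $h\le k+1$ are strictly below the line through these two.

- Within the strip between columns $j$ and $j\pm1$, the change of coordinates is affine. There the line has slope in $[0,2]$ as a function of $\lambda$, and satisfies $h\ge k$. The other vertices of the arc are strictly below it, by strict concavity. All remaining vertices of the strip with $h\le k+1$ have $h<k$.
- A vertex outside the strip is at horizontal distance $\rho\ge1/4$ from it. Measure heights from the linear extension of $\psi$ on the strip. The vertex has height at most $k+1-20\rho$, while the line has height at least $k-2\rho$, which is larger.

We claim that $\Gamma=2^pg+\operatorname{vc}(G')$. In a gadget, the three edges have value 2 below $y_a$, and 1 below the values of $c$, $d$ and $b$.

Given a vertex cover of $G'$, lower each of its vertices by 2 if it is the vertex $a$ of a gadget, and by 1 otherwise. In each gadget, lower $d$ by 1 if $a$ is in the cover, and otherwise lower $c$ by 1. This is a lowering, and its cost is $2^pg$ plus the size of the cover.

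Conversely, consider a gadget in any lowering. If $a$ is lowered by at least 2, it costs at least $2^p$, and one of $c,d$ must also be lowered. Otherwise $c$ must be lowered, at cost at least $2^p$, and $d$ must be lowered unless $b$ is. So $a,c,d$ together cost at least $2^p$, and at least $2^p+1$ if $a$ is lowered or $b$ is not. Take the lowered vertices of $G'$, and add the vertex $a$ of each gadget whose $b$ is not lowered. This is a vertex cover of $G'$, and the lowering costs at least $2^pg$ plus its size. The claim follows.

By Lemma 4, $\Gamma=\lceil\mathrm{OPT}\rceil$. All numbers are polynomially bounded, and multiplying the coordinates by 32 makes them integers. This proves Theorem 3(a). □

### A.3 Three Variables

Let $G$ be a cubic graph whose vertices are $1,2,\ldots$ and whose edges are $e_1,\ldots,e_m$. Put $H=m^2$ and

$$P(v,j)=(v,\ v^2-j^2,\ j).$$

Place vertex $v$ at $P(v,0)$, with value $H$ and weight 1. Replace each edge $e_j=vv'$ by the path

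$$P(v,0),\quad P(v,j),\quad P(v',j),\quad P(v',0).$$

Its two new vertices have value $-j$ and weight $H^p$, and its three edges have value $-j-1$. The resulting graph $G'$ has $\operatorname{vc}(G')=\operatorname{vc}(G)+m$.

Condition (i) holds because vertices of greater value have smaller third coordinate. For (ii), the vertices with value greater than $-j-1$ are those of the form $P(s,i)$ with $0\le i\le j$. Write the coordinates as $(\xi_1,\xi_2,\xi_3)$. For the middle edge of the path, use the function $j-\xi_3$. For the edge joining $P(v,0)$ and $P(v,j)$, use $\xi_2-2v\xi_1+v^2+j\xi_3$. Its value at $P(s,i)$ is

$$(s-v)^2+i(j-i),$$

which is zero at the two endpoints and positive at the other relevant vertices. The third edge is symmetric.

In any lowering, the vertices that reach the value of an incident edge form a vertex cover of $G'$, and each costs at least $H^p$. Conversely, any vertex can be lowered to the least value of its incident edges at cost at most $(H+m+1)^p$. With Lemma 4, this gives

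$$\mathrm{OPT}/H^p=(1+O(1/m))\,(\operatorname{vc}(G)+m).$$

Since $m\le3\operatorname{vc}(G)$, an approximation of OPT within a factor $1+\varepsilon$ estimates $\operatorname{vc}(G)$ with relative error at most $4\varepsilon+O(1/m)$. For cubic graphs, such an estimate is NP-hard to obtain once the relative error is below a positive constant [4]. All numbers are polynomially bounded, doubling the coordinates makes them integers, and the construction embeds in every dimension $d\ge3$. This proves Theorem 3(b). □
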